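\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bar{\theta}}

\title{Proving the Point-Like Property of FOCA Features\\ by Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the proposition of Sato, Ishikawa, Liu and Tanaka that a feature extractor optimized against randomly generated weak classifiers sends each class to a single point. The original proof passes through a singular-value decomposition and shows that all the weak classifiers coincide. We give a proof of a few lines that needs neither step. The difference between two features of the same class is orthogonal to every classifier weight vector, yet it is a linear combination of two of them, so it is zero. Separately, we examine the hypothesis of the proposition. In the sense used in the original proof, it can be met exactly only when the classifier regularization is zero. Our argument covers that case too, and it gives a quantitative bound for positive regularization.
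\end{abstract}

\section{Introduction}
\label{one}

When a linear classifier is fitted to one sample per class, its decision boundary depends on which samples were drawn, unless the features of each class lie close together. Sato \textit{et al.}~\cite{Sato2019} trained a feature extractor against many classifiers fitted to small batches, a method they named Feature-extractor Optimization through Classifier Anonymization (FOCA). Their main theoretical result \cite[Proposition~3.2]{Sato2019} concerns two classes, the squared loss and linear classifiers. It says that a feature extractor that is optimal for every sample maps the classes to two distinct points. The method was later evaluated further in experiments \cite{Sato2021}, but we know of no proof of the proposition other than the original one.

Goldblum \textit{et al.}~\cite{Goldblum2020} observed similar clustering in meta-learning. They used the fact that a one-shot separating hyperplane is normal to a difference of two features, and they penalized the variation among such differences. The same differences drive our proof. Point-like classes are also one aspect of neural collapse \cite{Papyan2020}. For jointly optimized features and classifiers under the squared loss, collapse has been proved in unconstrained-feature models \cite{Zhou2022}, and Massion \textit{et al.}~\cite[Theorem~IV.1]{Massion2026} give a short proof by Jensen's inequality. That proof relies on a penalty on the feature norms to control the directions that the classifier does not see. FOCA has no such penalty.

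We ask two questions.
a)~\textit{Can the point-like property be proved directly, without first determining the classifier ensemble?}
b)~\textit{How much does the optimality hypothesis demand?}

For the first question, we note that the weak classifiers together see every direction in which two features differ. The proposition then follows by subtracting two stationarity equations (Section~\ref{three}). The proof uses no outside result.

For the second question, we find that the answer depends on the regularization, and on whether the classifiers are held fixed while the feature extractor varies (Section~\ref{four}). Nothing in that section is needed for the proof in Section~\ref{three}.

\section{Optimization with Anonymized Classifiers}
\label{two}

\subsection{FOCA: a Review}

Let $\mathcal{D}$ be a finite set of input--target pairs $(x,t)$, and let $\mathcal{X}_c$ be the set of inputs of class $c$. A feature extractor $F_\phi$ maps an input to $\mathbb{R}^{d_F}$, and a classifier $C_\theta$ maps a feature to an output. Given $\phi$, a \textit{weak classifier} is obtained by fitting $\theta$ to the features of a small random batch $b$. Its distribution is written $\Theta_\phi$. For a loss function $L$, the \textit{classifier-anonymized loss} of a sample is
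\begin{equation}
  \E_{\theta\sim\Theta_\phi}\,L\bigl(C_\theta(F_\phi(x)),t\bigr),
  \label{eq_loss}
\end{equation}
and FOCA trains $\phi$ to reduce the average of these losses.

\subsection{Sample-Wise Optimality}
\label{two-two}

The proposition assumes that $\phi^\star$ minimizes the loss~(\ref{eq_loss}) of every sample at once. We take this in the sense in which the original proof uses it. There, as in the training algorithm, the classifiers are held fixed when $\phi$ is varied \cite[Eq.~(8) and Algorithm~1]{Sato2019}. Accordingly, put
\begin{equation}
  G_t(f)=\E_{\theta\sim\Theta_{\phi^\star}}\,L\bigl(C_\theta(f),t\bigr),
  \label{eq_G}
\end{equation}
and call $\phi^\star$ a \textit{simultaneous minimizer} if it minimizes $\phi\mapsto G_t(F_\phi(x))$ for every $(x,t)\in\mathcal{D}$. The other possible reading, in which $\Theta_\phi$ moves with $\phi$, is treated in Section~\ref{four-two}.

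The proposition also assumes that $\phi^\star$ is \textit{class-separable}. We use only the weakest consequence of this: the training features are not all equal.

\section{Mathematical Property}
\label{three}

We begin by passing from the parameters to the features. This use of the chain rule is due to Sato \textit{et al.}~\cite[Lemma~3.1]{Sato2019}, and we include its proof.

\begin{lemma}
\label{lemma}
Let $F_\phi$ be a multi-layered network with a fully-connected last layer and a differentiable activation $a$ such that $a>0$ and $a'\neq0$ everywhere. If $G$ is differentiable and $\phi^\star$ minimizes $\phi\mapsto G(F_\phi(x))$, then $\nabla G(F_{\phi^\star}(x))=0$.
\end{lemma}

\begin{proof}
Let $W$, $h$ and $z$ be the weight matrix, the input and the pre-activation of the last layer. At $\phi^\star$, the derivative with respect to $W_{i1}$ is $\partial_iG(F_{\phi^\star}(x))\,a'(z_i)\,h_1=0$. Here $a'(z_i)\ne0$, and $h_1>0$ because it is an output of $a$.
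\end{proof}

The conditions of \cite{Sato2019} are as follows.

\medskip
\noindent\textbf{(C1)} The feature extractor is as in Lemma~\ref{lemma}.

\noindent\textbf{(C2)} There are two classes, with real targets $t_1$ and $t_2$. We write $\Delta=t_1-t_2\neq0$.

\noindent\textbf{(C3)} The loss is $L(y,t)=(y-t)^2$.

\noindent\textbf{(C4)} The classifier is $C_\theta(f)=\w^\top f+\theta^0$.

\noindent\textbf{(C5)} The batch $b$ is drawn uniformly from all pairs made of one sample of each class. Its classifier $\theta_b$ minimizes $\sum_{(x,t)\in b}(C_\theta(F_\phi(x))-t)^2+\frac12\lambda\|\w\|^2$.
\medskip

\noindent In \cite{Sato2019}, $\lambda>0$. We also allow $\lambda=0$, taking the minimizer with the smallest $\|\w\|$.

\begin{proposition}[{Sato \textit{et al.}~\cite[Proposition~3.2]{Sato2019}}]
\label{proposition}
Assume (C1)--(C5), and let $\phi^\star$ be a class-separable simultaneous minimizer. Then two training inputs $x,x'$ satisfy $F_{\phi^\star}(x)=F_{\phi^\star}(x')$ if and only if they belong to the same class.
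\end{proposition}

\begin{proof}
Consider a batch $b$ with features $f_1,f_2$ from classes $1,2$, and put $d_b=f_1-f_2$. Its two residuals differ by $\w^\top d_b-\Delta$, and the best bias makes them sum to zero. Hence $\w_b$ minimizes $\frac12(\w^\top d_b-\Delta)^2+\frac12\lambda\|\w\|^2$. A component of $\w$ orthogonal to $d_b$ only increases the norm, and minimizing along $d_b$ gives
\begin{equation}
  (\|d_b\|^2+\lambda)\,\w_b=\Delta\, d_b .
  \label{eq_parallel}
\end{equation}

Now let $f,f'$ be features of two samples with the same target $t$, and put $u=f-f'$. By Lemma~\ref{lemma}, the gradient $\nabla G_t(f)=2\,\E_b\bigl[(\w_b^\top f+\theta_b^0-t)\,\w_b\bigr]$ vanishes, and so does $\nabla G_t(f')$. Therefore
\begin{equation}
  2\,\E_b\bigl[(\w_b^\top u)^2\bigr]=u^\top\bigl(\nabla G_t(f)-\nabla G_t(f')\bigr)=0 .
  \label{eq_subtract}
\end{equation}
So $u$ is orthogonal to every $\w_b$, and by Eq.~(\ref{eq_parallel}) to every $d_b$. For any feature $g$ of the other class, both $f-g$ and $f'-g$ have the form $\pm d_b$. Thus
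\begin{equation}
  \|u\|^2=u^\top(f-g)-u^\top(f'-g)=0 .
  \label{eq_triangle}
\end{equation}
Each class is therefore a single point. The two points differ, since the features are not all equal.
\end{proof}

Both this proof and the original start from stationarity and from the two-sample regression problem. From there, the original decomposes the matrix $[\w_{b_1},\w_{b_2},\dots]$ by singular values and inverts $\E_b[\w_b\w_b^\top]$ on the non-singular part. It then asserts that this part of $\w_b$ is one-dimensional and independent of $b$ \cite[Eq.~(13)]{Sato2019}, deduces that the biases agree, and finally recovers the full features from the equality of the classifiers. Equations~(\ref{eq_subtract}) and~(\ref{eq_triangle}) replace all of these steps. They amount to the textbook fact that the row space and the null space of a matrix meet only at zero.

\section{Scope of the Hypothesis}
\label{four}

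This section turns to question~b). We use one more consequence of Eq.~(\ref{eq_parallel}). If $\|d_b\|^2+\lambda>0$, the residuals of $\theta_b$ on its own batch are
\begin{equation}
  C_{\theta_b}(f_2)-t_2=-\bigl(C_{\theta_b}(f_1)-t_1\bigr)=\frac{\Delta\,\lambda}{2(\|d_b\|^2+\lambda)} .
  \label{eq_residual}
\end{equation}

\subsection{Exact and Approximate Minimizers}
\label{four-one}

\textbf{Motivation.} Proposition~\ref{proposition} describes class-separable simultaneous minimizers, but does not say that any exist.

\medskip\noindent
\textbf{Case of $\lambda=0$.} If $\phi^\star$ maps the classes to two distinct points, every loss is zero by Eq.~(\ref{eq_residual}). The converse of the proposition therefore holds. The class-separable simultaneous minimizers are exactly the parameters that map the classes to two distinct points.

\medskip\noindent
\textbf{Case of $\lambda>0$.} Here the hypothesis cannot be met exactly, which is not noted in \cite{Sato2019}. If it were met, the proposition would show that all batches give the same classifier, with $\w\neq0$. Its residuals would be nonzero by Eq.~(\ref{eq_residual}). So $\nabla G_t$ would be nonzero at the features, contrary to Lemma~\ref{lemma}. The proof in Section~\ref{three} does not exploit this, and it remains informative when the gradients are merely small.

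\begin{proposition}
Assume (C2)--(C5), and let $\phi^\star$ be any parameter with $\|\nabla G_t(F_{\phi^\star}(x))\|\le\varepsilon$ for all $(x,t)\in\mathcal{D}$. Put $R=\max_b\|d_b\|$, and let $n_c$ be the number of samples of class $c$. Then
\[
  \|F_{\phi^\star}(x)-F_{\phi^\star}(x')\|^3\le \frac{2n_c\,(R^2+\lambda)^2}{\Delta^2}\,\varepsilon ,
  \qquad x,x'\in\mathcal{X}_c .
\]
\end{proposition}

\begin{proof}
Suppose $u=F_{\phi^\star}(x)-F_{\phi^\star}(x')\neq0$. Let $b$ and $b'$ pair $x$ and $x'$, respectively, with one sample $y$ of the other class. Equation~(\ref{eq_parallel}) and the first equality in Eq.~(\ref{eq_triangle}) give
\[
  \Delta^2\|u\|^4\le2(R^2+\lambda)^2\bigl[(\w_b^\top u)^2+(\w_{b'}^\top u)^2\bigr].
\]
The average of the bracket over $y$ is at most $n_c\,\E_b[(\w_b^\top u)^2]$. By the first equality in Eq.~(\ref{eq_subtract}), this is at most $n_c\,\varepsilon\|u\|$.
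\end{proof}

\subsection{Classifiers That Move with the Feature Extractor}
\label{four-two}

\textbf{Motivation.} Let $\ell_x(\phi)$ denote the loss~(\ref{eq_loss}) with both occurrences of $\phi$ varying. One might read the hypothesis as saying that $\phi^\star$ minimizes every $\ell_x$. We show that (C1)--(C5) do not imply the conclusion under this reading, so the convention of Section~\ref{two-two} cannot simply be dropped. We then show that the conclusion does hold if the network is expressive enough, a proviso that Sato \textit{et al.} mention informally after their proof.

\medskip\noindent
\textbf{A counterexample.} Let $a(z)=e^{z-1}$ for $z\le1$ and $a(z)=1+\log z$ for $z\geq1$. Take the scalar network $F_v(x)=a(v\,a(x))$ with $v\in\mathbb{R}$. Its first layer has no trainable weight, which (C1) permits. Give $x=-1$ the target $-1$, give $x=0,1$ the target $+1$, and set $\lambda=2$. Write
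\[
  \alpha=F_v(0)-F_v(-1),\qquad \beta=F_v(1)-F_v(-1),\qquad \rho(d)=\frac{2}{d^2+2}.
\]
By Eqs.~(\ref{eq_parallel}) and~(\ref{eq_residual}), the classifier of the batch with difference $d\in\{\alpha,\beta\}$ outputs $-1+\rho(d)(1+dz)$ at the feature $F_v(-1)+z$. Hence
\begin{align*}
  2\ell_{-1}&=\rho(\alpha)^2+\rho(\beta)^2,\\
  2\ell_{0}&=\rho(\alpha)^2+\Bigl[1+\frac{\beta(\beta-2\alpha)}{\beta^2+2}\Bigr]^2,\\
  2\ell_{1}&=\rho(\beta)^2+\Bigl[1+\frac{\alpha(\alpha-2\beta)}{\alpha^2+2}\Bigr]^2 .
\end{align*}
At $v=e^2$ the three features are $1,2,3$. So $(\alpha,\beta)=(1,2)$, the two brackets equal $1$ and $0$, and $2\ell_0=13/9$. We claim that this $v$ minimizes all three losses.

Suppose $v>0$. The features are values of $s\mapsto a(e^s)$ at three points spaced by $1$. The derivative of this function is nondecreasing and lies in $(0,1]$, so $0<2\alpha\le\beta\le2$. Each of the six squares above is then at least its value at $(1,2)$.

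Suppose $v\le0$. The features lie in $(0,1/e]$, so $|\alpha|,|\beta|<1/2$. This settles $\ell_{-1}$ and $\ell_1$. Since $\beta(\beta-2\alpha)\ge-\alpha^2>-1/4$, we also have $2\ell_0>(8/9)^2+(7/8)^2>13/9$.

Thus $v=e^2$ minimizes every $\ell_x$ and separates the classes linearly, but one class has the two distinct features $2$ and $3$.

\medskip\noindent
\textbf{Expressive feature extractors.} It suffices that the network can realize one particular point-like configuration.

\begin{proposition}
Assume (C2)--(C5), and let $\phi^\star$ be class-separable and minimize every $\ell_x$. Put $R=\max_b\|d_b\|$ at $\phi^\star$. If some $\phi$ maps the two classes to two points at distance at least $R$, then $\phi^\star$ maps them to two distinct points.
\end{proposition}

\begin{proof}
Name the classes so that $\Delta>0$. Class separability gives $R>0$. Put $m=\Delta\lambda/(R^2+\lambda)$. Comparing $\phi^\star$ with $\phi$ through Eq.~(\ref{eq_residual}) gives $\ell_x(\phi^\star)\le m^2/4$ for every $x$.

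At $\phi^\star$, let $f_1,f_2$ be a closest pair of features from classes $1,2$, and put $d=f_1-f_2$. For every batch with $d_b\ne0$, Eq.~(\ref{eq_parallel}) and $\|d\|\le\|d_b\|\le R$ give
\begin{equation}
  \w_b^\top d=\frac{\Delta\,d_b^\top d}{\|d_b\|^2+\lambda}\le\frac{\Delta\|d_b\|^2}{\|d_b\|^2+\lambda}\le\Delta-m .
  \label{eq_closest}
\end{equation}
If $d_b=0$, then $\w_b^\top d=0<\Delta-m$. In both cases the residuals $r_1,r_2$ of $\theta_b$ at $f_1,f_2$ satisfy $r_2-r_1=\Delta-\w_b^\top d\ge m$, so $r_1^2+r_2^2\ge m^2/2$. But $\E_b[r_1^2+r_2^2]\le m^2/2$. Hence every batch has $d_b\neq0$ and attains equality in Eq.~(\ref{eq_closest}). This gives $d_b^\top d=\|d_b\|^2$, and so $\|d_b-d\|^2=\|d\|^2-\|d_b\|^2\le0$. All the differences $d_b$ are thus the same nonzero vector, which proves the claim.
\end{proof}

\section{Conclusion}

The point-like property of FOCA features rests on two facts. Optimality makes every within-class difference orthogonal to the weak classifiers, and fitting to pairs of samples puts every such difference in their span. This proves the proposition of Sato \textit{et al.} under their conditions, with no matrix decomposition. The same argument applies without regularization, where the proposition becomes an equivalence. With regularization, where exact class-separable minimizers do not exist, it bounds the diameter of each class at approximately stationary points.

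\begin{thebibliography}{9}

\bibitem{Goldblum2020}
M.~Goldblum, S.~Reich, L.~Fowl, R.~Ni, V.~Cherepanova and T.~Goldstein.
Unraveling meta-learning: Understanding feature representations for few-shot tasks.
In \textit{ICML}, 2020. arXiv:2002.06753.

\bibitem{Massion2026}
B.~Massion, R.~Makhlouf and E.~Massart.
The role of class encoding in neural collapse.
arXiv:2606.00344, 2026.

\bibitem{Papyan2020}
V.~Papyan, X.~Y.~Han and D.~L.~Donoho.
Prevalence of neural collapse during the terminal phase of deep learning training.
\textit{Proceedings of the National Academy of Sciences}, 117(40), 2020. arXiv:2008.08186.

\bibitem{Sato2019}
I.~Sato, K.~Ishikawa, G.~Liu and M.~Tanaka.
Breaking inter-layer co-adaptation by classifier anonymization.
In \textit{ICML}, 2019. arXiv:1906.01150.

\bibitem{Sato2021}
I.~Sato, G.~Liu, K.~Ishikawa, T.~Suzuki and M.~Tanaka.
Does end-to-end trained deep model always perform better than non-end-to-end counterpart?
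In \textit{Electronic Imaging}, 2021.

\bibitem{Zhou2022}
J.~Zhou, X.~Li, T.~Ding, C.~You, Q.~Qu and Z.~Zhu.
On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features.
In \textit{ICML}, 2022. arXiv:2203.01238.

\end{thebibliography}

\end{document}
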